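\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dw}{\,\frac{d\omega}{(2\pi)^d}}

\title{Profitable Bandits with Nonparametric Scores:\\ The Exact Price of Selective Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lender observes the outcome of a loan only if she grants it. We determine what this costs her when the expected profit is an unknown smooth function of $d$ features of the client. The function is drawn from a Gaussian process of Mat\'ern type with smoothness $\nu>1$, and the noise is Gaussian. If all outcomes were revealed, the optimal Bayes regret would be equivalent to $\Gamma T^{d/(2\nu+d)}$ for an explicit constant $\Gamma$. We prove that with selective labels it is asymptotically \emph{exactly $1+2\nu/d$ times larger}, and we give an anytime strategy that attains this value. The same factor holds for every family of admissible subsets of arms, and in particular for the classical multi-armed bandit with covariates. Exploration contributes a vanishing share of the optimal regret: the factor comes from having to locate the decision boundary with data from one side only. \textsc{Thompson Sampling} and \textsc{Bayes-UCB}, which are asymptotically optimal for profitable bandits without features, lose respectively a factor at least two and an unbounded factor.
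\end{abstract}

\section{Introduction}

\subsection{Motivation}

Achab, Cl\'emen\c{c}on and Garivier \cite{ACG} introduced profitable bandits to address a defect of credit scoring. A scoring rule is fitted to clients whom an earlier rule has accepted, and is then applied to everybody. This is also known as the problem of selective labels \cite{Lakkaraju}. They replaced the features of the clients by finitely many unrelated categories and identified the optimal regret in that model.

With unrelated categories there is no scoring function to fit, so the original question remains. How much does a lender lose because her scoring function is learnt from truncated data, and how much of this loss should she repair by lending to clients who look unprofitable? Rates of convergence cannot answer this question, because they turn out to be the same with and without truncation. We therefore compute the leading constant of the optimal regret in a nonparametric model. Truncation multiplies it by
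\[
1+\frac{2\nu}{d},
\]
where $\nu$ is the smoothness of the score and $d$ the number of features. The factor does not depend on the thresholds, on the distribution of the clients or on the signal-to-noise ratio. Collecting enough rejected labels to reduce it always costs more than it saves.

\subsection{Model}

There are $K\ge1$ arms with known thresholds $\tau_a\in\R$, and a family $\cA$ of subsets of $\{1,\dots,K\}$, called actions. Each arm belongs to some action but not to all of them. The profitable bandit corresponds to the family of all subsets, and the classical bandit to the family of singletons.

At round $t$ the agent sees a profile $Z_t$ in the torus $\mathbb T^d=(\R/\mathbb Z)^d$, $d\geq 1$, and chooses $A_t\in\cA$. For each $a\in A_t$ she observes $X_{a,t}=\mu_a(Z_t)+\xi_{a,t}$ and earns $X_{a,t}-\tau_a$. The $Z_t$ are i.i.d.\ with a continuous positive density $p$, and the $\xi_{a,t}$ are i.i.d.\ $\mathcal N(0,1)$. The unknown functions $\mu_a$ are centred stationary Gaussian fields with covariances $\sum_{k\in\mathbb Z^d}\lambda_{a,k}e^{2\pi ik\cdot(z-z')}$. All these objects are independent. We assume that $\lambda_{a,k}=\lambda_{a,-k}>0$ and
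\begin{equation}\label{eq:spectrum}
\lambda_{a,k}\sim\alpha_a|2\pi k|^{-b}\quad\text{as }|k|\to\infty,\qquad b=2\nu+d,\quad \nu>1,\quad\alpha_a>0 .
\end{equation}
This includes the periodic Mat\'ern fields of smoothness $\nu$ with any length scale. We write $v_a=\sum_k\lambda_{a,k}$ and $\beta=d/b$.

A strategy chooses $A_t$ from $Z_t$ and the past observations. It may be randomized, and may depend on the prior and on the horizon $T$. With $F_A=\sum_{a\in A}(\mu_a-\tau_a)$, its Bayes regret is
\[
R_T=\E\sum_{t=1}^T\Big(\max_{A\in\cA}F_A(Z_t)-F_{A_t}(Z_t)\Big).
\]
Let $R_T^*$ be the infimum of $R_T$ over all strategies. Let $R_T^{\rm full}$ be the same infimum under \emph{full feedback}, where every $X_{a,t}$ is revealed at the end of round $t$.

The advantage of arm $a$ is the function
\[
\Delta_a=\max_{A\ni a}F_A-\max_{A\not\ni a}F_A .
\]
It is the sum of $\mu_a$ and an independent field. Hence $\Delta_a(z)$ has a continuous positive density, which does not depend on $z$. We denote by $\rho_a$ the value of this density at $0$. With $\mathrm{vol}_d$ the volume of the unit ball of $\R^d$, we set
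\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\pi\,\mathrm{vol}_d}{2(2\pi)^d\sin(\pi\beta)}\Big(\int_{\mathbb T^d}p^\beta\Big)\sum_{a=1}^K\rho_a\alpha_a^\beta .
\end{equation}

\subsection{Applicative example}

Consider a bank with one product ($K=1$, $\cA=\{\emptyset,\{1\}\}$), whose clients are described by one uniformly distributed feature. Then $\rho_1$ is the $\mathcal N(0,v_1)$ density at $\tau_1$. Take $\nu=3/2$, the smoothness associated with cubic smoothing splines. Our results give
\[
R_T^{\rm full}\sim\frac{\rho_1}{\sqrt2}(\alpha_1T)^{1/4},\qquad R_T^*\sim\frac{4\rho_1}{\sqrt2}(\alpha_1T)^{1/4}.
\]
The best lending policy thus has four times the regret of a bank that also learns how its rejected clients would have behaved. For $\nu=5/2$ the factor is six.

\subsection{State of the art}

Sharp regret constants are known in parametric bandit problems. Examples are Lai's Bayes regret for finitely many arms \cite{Lai}, the instance-dependent results of \cite{ACG}, and the recent analysis of Gaussian bandits whose dimension is proportional to the horizon \cite{Singhvi}. Woodroofe \cite{Woodroofe} discovered that a covariate can make the myopic rule asymptotically optimal in a one-armed bandit; see also \cite{Sarkar,GZ}. The principle of acting greedily unless a diagnostic calls for exploration appears in \cite{Bastani}. \textsc{Thompson Sampling} is shown in \cite{Singhvi} to be suboptimal at first order in that model. In \cite{SV} it is shown to make at most twice as many mistakes as any other policy, in a model without covariates.

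For nonparametric rewards, the results we know of concern rates. Minimax rates over H\"older classes are obtained in \cite{RZ,PR,HKM}. In the usual range of margin conditions they agree, up to logarithms, with the cumulated rates of classification from complete data \cite{AT}. For Gaussian process priors, regret bounds in terms of the information gain are given in \cite{Srinivas,KO}. To our knowledge, the leading constant of the optimal regret had not been identified in a nonparametric bandit problem with covariates.

The two variances behind our factor are classical. They are the errors of the causal and non-causal Wiener filters \cite{YJ,Snyders}, whose relation is explained in \cite{GSV}. Our contribution is to show that the causal error governs every low-regret strategy, and that nothing else need be paid at first order.

Section~\ref{sec:lower} states the lower bound and Section~\ref{sec:prelim} gathers the tools. Section~\ref{sec:algo} presents an optimal strategy, and Section~\ref{sec:others} treats the two Bayesian strategies of \cite{ACG}. Section~\ref{sec:opt} combines the results. Complete proofs are in the Appendix.

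\section{Lower Bound}\label{sec:lower}

Our first result gives the full-feedback benchmark and a lower bound for selective labels. It requires no efficiency assumption on the strategy.

\begin{theorem}\label{thm:lower}
As $T\to\infty$, the following assertions hold.\\
(i). $R_T^{\rm full}\sim\Gamma T^\beta$.\\
(ii). $\liminf T^{-\beta}R_T^*\ge(1+2\nu/d)\,\Gamma$.
\end{theorem}

The role of the condition $\nu>1$ can be seen from orders of magnitude. At time $T$, the value $\mu_a(z)$ is estimated from profiles within distance $h=T^{-1/b}$ of $z$, with an error of order $h^\nu$. Wrong decisions occur within distance $h^\nu$ of the boundary between two optimal actions, and they cost $Th^{2\nu}=T^\beta$ in total. To obtain two-sided data, the agent would have to choose the wrong action on a positive fraction of a layer of width $h$. This would cost $Th^2$, which is much more.

\section{Preliminaries}\label{sec:prelim}

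Throughout, $c$ and $C$ denote positive constants that may change from line to line. We put $\eps_t=t^{-\nu/b}$, so that $\eps_t^2=t^{\beta-1}$. We fix an integer $q>b$ and a number $0<\gamma<\min(1,\nu-1)$. By Kolmogorov's criterion and Fernique's theorem, the H\"older norm $\|\mu\|:=\max_a\|\mu_a\|_{C^{1,\gamma}}$ has Gaussian tails. By stationarity, the gradients $\nabla\mu_a(z)$ are independent of the vector $\mu(z)=(\mu_a(z))_a$. They are nondegenerate Gaussian vectors.

\subsection{Posterior Variance}

Under any strategy, the fields $\mu_a$ are independent and Gaussian given the data collected before round $t$. Let $m_{a,t}(z)$ and $\sigma_{a,t}(z)^2$ be the posterior mean and variance of $\mu_a(z)$. The \emph{greedy action} $\hat A_t$ maximizes $\sum_{a\in A}(m_{a,t}(Z_t)-\tau_a)$.

In this subsection we consider one arm and drop its index. If it has been observed at points $x_i$, its posterior variance is
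\begin{equation}\label{eq:var}
\sigma(z)^2=\max\Big\{u(z)^2:\ \|u\|_{\mathcal H}^2+\sum_iu(x_i)^2\le1\Big\},\qquad\|u\|_{\mathcal H}^2=\sum_k\frac{|\hat u_k|^2}{\lambda_k}.
\end{equation}
Indeed, both sides equal $\langle e_z,(I+\sum_ie_{x_i}\otimes e_{x_i})^{-1}e_z\rangle_{\mathcal H}$, where $e_z$ represents evaluation at $z$. We call \emph{admissible} the functions $u$ satisfying the constraint in \eqref{eq:var}.

\begin{lemma}\label{lem:poly}
(i). Let $\|u\|_{\mathcal H}\le1$, $z\in\mathbb T^d$ and $0<r\le1$. There is a polynomial $P$ of degree at most $q$, with coefficients bounded by $C$, such that $\|u(z+r\,\cdot)-P\|_{C^1(B(0,R))}\le C_Rr^\nu$ for every $R$.\\
(ii). There is $r_0>0$ with the following property. Let $r\le1/4$ and let $e$ be a unit vector. If every ball of radius $r_0r$ inside $B(z+re,r/4)$ contains at least $N$ observed points, then $\sigma(z)\le C(r^\nu+N^{-1/2})$.
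\end{lemma}

The two constants that govern the problem are
\begin{equation}\label{eq:V}
\begin{split}
V_{\rm half}&=\int_{\R^d}\log(1+|\omega|^{-b})\dw=\frac{\pi\,\mathrm{vol}_d}{(2\pi)^d\sin(\pi\beta)},\\
V_{\rm full}&=\int_{\R^d}\frac1{1+|\omega|^b}\dw=\beta\,V_{\rm half}.
\end{split}
\end{equation}
The closed forms follow from polar coordinates, an integration by parts, and the identity $\int_0^\infty r^{d-1}(1+r^b)^{-1}dr=\pi/(b\sin\pi\beta)$.

\begin{lemma}\label{lem:local}
Let $D$ be an open half-space whose boundary contains $0$, and $V=V_{\rm half}$; or let $D=\R^d$ and $V=V_{\rm full}$. Let $z_j\in\mathbb T^d$, $n_j\to\infty$, $h_j=(\alpha n_j)^{-1/b}$ and $N_j=n_jh_j^d$. Consider designs $(x_{j,i})_i$ such that
\[
\zeta_j=N_j^{-1}\sum_i\delta_{(x_{j,i}-z_j)/h_j}
\]
converges vaguely to Lebesgue measure on $D$, differences being taken in $[-\frac12,\frac12)^d$. Then the corresponding posterior variances satisfy $N_j\sigma_j(z_j)^2\to V$.
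\end{lemma}

\subsection{The Posterior near a Decision Boundary}

The next lemma lets us condition on the true values at a point, although the design is adaptive.

\begin{lemma}\label{lem:bridge}
Fix a strategy and a round $t$, with either kind of feedback. On an extension of the probability space there are independent standard Brownian bridges $W_a$ on $[0,v_a]$, independent of $(Z_t,\mu(Z_t))$, such that, at the point $Z_t$,
\[
m_{a,t}-\mu_a=W_a(\sigma_{a,t}^2)-\sigma_{a,t}^2\,\mu_a/v_a .
\]
\end{lemma}

For distinct actions $A,B$, write $F=F_A-F_B$. Let $\varphi_{AB}$ be the density of $F(z)$ at $0$. Let $q_{AB}$ be the probability that $A$ and $B$ are both optimal at $z$, given $F(z)=0$. A line contains at most two vertices of the cube $\{0,1\}^K$. Hence, given $F(z)=0$, almost surely no third action ties with $A$ and $B$. Splitting the event $\{0<\Delta_a(z)<y\}$ according to the two maximizers in the definition of $\Delta_a$, and letting $y\downarrow0$, gives
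\begin{equation}\label{eq:rho}
\rho_a=\sum_{A\ni a,\ B\not\ni a}\varphi_{AB}\,q_{AB}.
\end{equation}

Now fix $x\in(0,1]$ and $M>0$, and let $t=\lceil xT\rceil$. Set
\[
\varsigma_a^2=V\alpha_a^\beta\,(t\,p(Z_t))^{\beta-1},\qquad\varsigma^2=\sum_{a\in A\triangle B}\varsigma_a^2 .
\]
Let $\Q$ be the probability measure whose density is proportional to $\varsigma\,\I\{0<F(Z_t)\le M\varsigma\}$. Let $H$ be the event that $A$ and $B$ are the two best actions at $Z_t$.

\begin{proposition}\label{prop:boundary}
Let $T\to\infty$ along some sequence. Assume either that labels are selective, $R_T=O(T^\beta)$ and $V=V_{\rm half}$, or that feedback is full and $V=V_{\rm full}$. There are variables $G_a$, $a\in A\triangle B$, with the following properties under $\Q$.\\
(i). The variables $F(Z_t)/\varsigma$, $\I_H$ and $(G_a)$ converge jointly in law. The limits are independent, and are respectively uniform on $[0,M]$, Bernoulli$(q_{AB})$ and standard Gaussian.\\
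(ii). On $H$, for $a\in A\triangle B$,
\[
\frac{\sigma_{a,t}(Z_t)}{\varsigma_a}=1+o_\Q(1),\qquad\frac{m_{a,t}(Z_t)-\mu_a(Z_t)}{\varsigma_a}=G_a+o_\Q(1).
\]
\end{proposition}

All strategies with the optimal rate therefore have the same posterior precision near the boundary.

\section{The \textsc{Guarded-Greedy} Algorithm}\label{sec:algo}

\subsection{Analysis}

Let $\ell_t=4\sqrt{\log(t+1)}$, and consider at round $t$ the box
\[
\mathcal B_t=\{y\in\R^K:\ |y_a-m_{a,t}(Z_t)|\le\ell_t\sigma_{a,t}(Z_t)\text{ for all }a\}.
\]
An action is \emph{plausible} if it maximizes $\sum_{a\in A}(y_a-\tau_a)$ for some $y\in\mathcal B_t$. An arm is \emph{undecided} if it belongs to some plausible action but not to all of them. Let $S_t$ be the largest $\sigma_{a,t}(Z_t)$ among undecided arms, with $S_t=0$ if there are none. Round $t$ is \emph{exploratory} if $S_t>\ell_t\eps_t$.

\begin{algorithm}[H]
\caption{\textsc{Guarded-Greedy}}
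\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Observe $Z_t$ and draw $U_t$ uniformly from $\{1,\dots,K\}$
\IF{round $t$ is exploratory and some plausible action contains $U_t$}
\STATE Play such an action
\ELSE
\STATE Play the greedy action $\hat A_t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every family $\cA$, the regret of \textsc{Guarded-Greedy} satisfies
\[
\limsup_{T\to\infty}T^{-\beta}R_T\le(1+2\nu/d)\,\Gamma .
\]
Its exploratory rounds contribute $O(T^{\beta-c})$ to $R_T$, for some $c>0$.
\end{theorem}

For $K=1$ this is an index policy in the sense of \cite{ACG}. It lends when
\[
m_{1,t}(Z_t)+\ell_t\sigma_{1,t}(Z_t)\,\I\{\sigma_{1,t}(Z_t)>\ell_t\eps_t\}\ge\tau_1 .
\]
In a profitable bandit, both the regret and $\Gamma$ are sums over the arms. Running this index policy separately on each arm therefore attains the same bound.

\subsection{Sketch of proof}

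Near a regular piece of the boundary, each arm involved is observed throughout its own side. Lemma~\ref{lem:poly} then gives $\sigma_{a,t}=O(\eps_t)$, so the algorithm is greedy there, and Proposition~\ref{prop:boundary} gives its exact regret.

The difficulty is that the Bayes regret also averages over instances whose boundary has corners, thin parts or very small components. We handle all of these at once. In a small cell, the number of exploratory observations of arm $a$ is controlled by the increase of a log-determinant when the region $\{\Delta_a>w\}$ is enlarged to $\{\Delta_a\ge-w\}$. Adding a constant to $\mu_a$ moves this band through all the level sets of $\Delta_a$. When we average over the constant Fourier coefficient of $\mu_a$, the increases telescope. Each cell then costs a power of $\log T$ on average, whatever its geometry, and only a polynomially small fraction of the $T^\beta$ cells are irregular.

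\section{The \textsc{TS-4P} and \textsc{Bayes-UCB-4P} Algorithms}\label{sec:others}

The two Bayesian strategies of \cite{ACG} extend directly to our model. Both maximize $\sum_{a\in A}(u_a(t)-\tau_a)$. For \textsc{TS-4P}, the $u_a(t)$ are independent draws from the posterior laws of the $\mu_a(Z_t)$. For \textsc{Bayes-UCB-4P}, they are posterior quantiles of a deterministic order tending to one as $t\to\infty$.

\begin{theorem}\label{thm:others}
(i). For every family $\cA$, \textsc{TS-4P} satisfies $\liminf T^{-\beta}R_T\ge2(1+2\nu/d)\Gamma$.\\
(ii). In the profitable bandit, \textsc{Bayes-UCB-4P} satisfies $T^{-\beta}R_T\to\infty$.
\end{theorem}

Near the boundary, these strategies explore a layer that is much thinner than the bandwidth $h$. They pay for this layer, but it is too thin to reduce the posterior variance.

\section{Asymptotic Optimality}\label{sec:opt}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

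\begin{theorem}\label{thm:main}
For all $d\ge1$, all $\nu>1$ and every family $\cA$,
\[
R_T^*\sim\Big(1+\frac{2\nu}d\Big)\Gamma\,T^{d/(2\nu+d)}\qquad\text{and}\qquad\lim_{T\to\infty}\frac{R_T^*}{R_T^{\rm full}}=1+\frac{2\nu}d .
\]
\textsc{Guarded-Greedy}, which knows neither $T$ nor $p$, satisfies $R_T\sim R_T^*$.
\end{theorem}

By Theorem~\ref{thm:others}, neither \textsc{TS-4P} nor \textsc{Bayes-UCB-4P} is asymptotically optimal for profitable bandits with features.

\section{Conclusion}

For smooth scores, selective labels cost exactly the ratio between a filtering error and a smoothing error. The lender explores in order to discover the profitable regions, at negligible cost, and then locates their boundaries by extrapolating from the inside.

Our results concern the Bayes regret under a known prior, with Gaussian rewards and a periodic feature space. We have not treated Bernoulli rewards, and we have proved only a lower bound for \textsc{TS-4P}. The case $\nu\le1$ is open. There the layer of wrong decisions is no longer polynomially thinner than the bandwidth, and our argument does not apply.

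\begin{thebibliography}{99}\small
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NIPS}, 2011.
\bibitem{ACG} M.~Achab, S.~Cl\'emen\c{c}on and A.~Garivier. Profitable bandits. arXiv:1805.02908, 2018.
\bibitem{AT} J.-Y.~Audibert and A.~Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35, 2007.
\bibitem{Bastani} H.~Bastani, M.~Bayati and K.~Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Sci.}, 67, 2021.
\bibitem{GZ} A.~Goldenshluger and A.~Zeevi. Woodroofe's one-armed bandit problem revisited. \emph{Ann. Appl. Probab.}, 19, 2009.
\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem{HKM} Y.~Hu, N.~Kallus and X.~Mao. Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. \emph{Oper. Res.}, 70, 2022.
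\bibitem{KO} A.~Krause and C.~S.~Ong. Contextual Gaussian process bandit optimization. \emph{NIPS}, 2011.
\bibitem{Lai} T.~L.~Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.}, 15, 1987.
\bibitem{Lakkaraju} H.~Lakkaraju, J.~Kleinberg, J.~Leskovec, J.~Ludwig and S.~Mullainathan. The selective labels problem. \emph{KDD}, 2017.
\bibitem{PR} V.~Perchet and P.~Rigollet. The multi-armed bandit problem with covariates. \emph{Ann. Statist.}, 41, 2013.
\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.
\bibitem{RZ} P.~Rigollet and A.~Zeevi. Nonparametric bandits with covariates. \emph{COLT}, 2010.
\bibitem{Sarkar} J.~Sarkar. One-armed bandit problems with covariates. \emph{Ann. Statist.}, 19, 1991.
\bibitem{SV} M.~Sellke and G.~Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
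\bibitem{Singhvi} P.~Singhvi, Y.~Zou and A.~Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.
\bibitem{Snyders} J.~Snyders. Error expressions for optimal linear filtering of stationary processes. \emph{IEEE Trans. Inform. Theory}, 18, 1972.
\bibitem{Srinivas} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{Woodroofe} M.~Woodroofe. A one-armed bandit problem with a concomitant variable. \emph{J. Amer. Statist. Assoc.}, 74, 1979.
\bibitem{YJ} M.~C.~Yovits and J.~L.~Jackson. Linear filter optimization with game theory considerations. \emph{IRE National Convention Record}, part 4, 1955.
\end{thebibliography}

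\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:poly}}

(i). Write $u(z+ry)=\sum_k\hat u_ke^{2\pi ik\cdot z}e^{2\pi irk\cdot y}$. Let $P$ be the Taylor polynomial of degree $q$ at $y=0$ of the sum over $|k|\le1/r$. Its coefficients are at most $C\sum_k|\hat u_k|\le C\sqrt v$. By the Cauchy--Schwarz inequality, the squared $C^1$ norm of the remainder on $B(0,R)$ is at most
\[
C_R\Big(\sum_{|k|\le1/r}\lambda_k(r|k|)^{2q+2}+\sum_{|k|>1/r}\lambda_k(r|k|)^2\Big)\le C_Rr^{2\nu},
\]
where we used \eqref{eq:spectrum} and $1<\nu<q+1$.

(ii). Fix finitely many points of $B(0,1/8)$ whose values determine a polynomial of degree at most $q$. If $r_0$ is small, they still do so, with uniform constants, after each has been moved by at most $r_0$. Translate them by $e$ and apply the map $y\mapsto z+ry$. If $u$ is admissible, the ball of radius $r_0r$ around each image contains an observed point where $|u|\le N^{-1/2}$. By (i), $|P|\le N^{-1/2}+Cr^\nu$ at the corresponding rescaled points. Hence $|P(0)|$, and then $|u(z)|$, is at most $C(N^{-1/2}+r^\nu)$.

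\subsection{Proof of Lemma \ref{lem:local}}

\noindent{\bf Step 1: the limit problem.} Write $\hat g(\omega)=\int g(y)e^{i\omega\cdot y}dy$. For $\theta\ge0$ and real $g\in L^2(D)$, extended by zero, set
\[
\mathsf S_\theta(\omega)=\frac1{\theta+|\omega|^b},\qquad\cC_\theta(g)=\int\big(|\hat g|^2+|1-\hat g|^2\mathsf S_\theta\big)\dw .
\]
Let $\theta>0$ and $V_\theta=\min\cC_\theta$. If $D=\R^d$, pointwise minimization gives $V_\theta=\int\frac{\mathsf S_\theta}{1+\mathsf S_\theta}\dw$. For a half-space we use the Yovits--Jackson formula \cite{YJ,Snyders}: if $\mathsf S\ge0$ is even, bounded and integrable on $\R$, then
\[
\min_{g\in L^2(0,\infty)}\int_\R\big(|\hat g|^2+|1-\hat g|^2\mathsf S\big)d\omega=\int_\R\log(1+\mathsf S)\,d\omega .
\]
After a Fourier transform in the directions parallel to $\partial D$, the minimization of $\cC_\theta$ splits into one such problem for each tangential frequency. The minimizers are unique and depend continuously on that frequency. Thus $V_\theta=\int\log(1+\mathsf S_\theta)\dw$. In both cases $V_\theta\uparrow V$ as $\theta\downarrow0$.

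Let $g_\theta$ be the minimizer, and define $\psi\in H^{b/2}(\R^d)$ by $\hat\psi=\mathsf S_\theta(1-\hat g_\theta)$. The first-order condition says that $\psi=g_\theta$ on $D$. Writing $1=\overline{(1-\hat g_\theta)}+\overline{\hat g_\theta}$ in the formula $\psi(0)=\int\hat\psi\dw$, we get
\[
\psi(0)=\int\frac{|\hat\psi|^2}{\mathsf S_\theta}\dw+\int_D\psi^2=V_\theta .
\]
Now $1/\mathsf S_\theta\ge|\omega|^b$, the space $C_c^\infty$ is dense in $H^{b/2}$, and evaluation at $0$ is continuous because $b>d$. Letting $\theta\downarrow0$, we obtain
\begin{equation}\label{eq:psi}
\sup_{\psi\in C_c^\infty\setminus\{0\}}\frac{\psi(0)^2}{\int|\omega|^b|\hat\psi|^2\dw+\int_D\psi^2}\ge V .
\end{equation}

We next show that
\begin{equation}\label{eq:g}
\inf\big\{\cC_0(g):\ g\in C_c^\infty(D),\ 1-\hat g(\omega)=O(|\omega|^{q+1})\big\}\le V .
\end{equation}
The $g_\theta$ are bounded in $L^2$. Let $g$ be a weak limit point as $\theta\downarrow0$. Each $\cC_\theta$ is weakly lower semicontinuous, and $\cC_\theta$ is nonincreasing in $\theta$. So $\cC_\theta(g)\le V$ for all $\theta>0$, and $\cC_0(g)\le V$ by monotone convergence.

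Choose $\chi\in C_c^\infty(D)$ with $\int\chi P=P(0)$ for all polynomials $P$ of degree at most $q$. This is possible because monomials are linearly independent on $D$. Put $\chi_R=R^{-d}\chi(\cdot/R)$ and
\[
g'=g+\chi_R-g*\chi_R,\qquad\text{so that}\qquad1-\hat g'=(1-\hat g)(1-\hat\chi(R\,\cdot)).
\]
Since $D$ is closed under addition, $g'\in L^2(D)$. As $R\to\infty$ we have $\|\chi_R\|_2\to0$, and dominated convergence gives $\cC_0(g')\to\cC_0(g)$. For fixed $R$, the function $|1-\hat\chi(R\omega)|^2|\omega|^{-b}$ is bounded and integrable, so $\cC_0(g')$ is a continuous function of $g\in L^2(D)$. We may therefore replace $g$ by an element of $C_c^\infty(D)$, after which $g'$ belongs to the set in \eqref{eq:g}. This proves \eqref{eq:g}.

\medskip\noindent{\bf Step 2: lower bound.} Note that $N_j=1/(\alpha h_j^{2\nu})$. For $\psi\in C_c^\infty$ let $u_j=\psi((\cdot-z_j)/h_j)$. By \eqref{eq:spectrum} and convergence of Riemann sums, $\|u_j\|_{\mathcal H}^2/N_j\to\int|\omega|^b|\hat\psi|^2\dw$. By assumption, $\sum_iu_j(x_{j,i})^2/N_j\to\int_D\psi^2$. So \eqref{eq:var} and \eqref{eq:psi} give $\liminf N_j\sigma_j(z_j)^2\ge V$.

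\medskip\noindent{\bf Step 3: upper bound.} Let $u_j$ attain the maximum in \eqref{eq:var}, and put $f_j=\sqrt{N_j}\,u_j(z_j+h_j\,\cdot)$. Then $\int f_j^2d\zeta_j\le1-\|u_j\|_{\mathcal H}^2$. By Lemma~\ref{lem:poly}(i), $f_j$ is the sum of a polynomial $P_j$ and a term that is bounded in $C^1$ on each ball. The Gram matrices of the monomials under $\zeta_j$, localized by a continuous cutoff, converge to a positive definite matrix. So the $P_j$ are bounded as well.

By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $f_j\to f$ locally uniformly and $\|u_j\|_{\mathcal H}^2\to\kappa\in[0,1]$. Then $\int_Df^2\le1-\kappa$. For $g$ as in \eqref{eq:g}, the Cauchy--Schwarz inequality gives
\[
\Big|f_j(0)-\int gf_j\Big|^2\le\|u_j\|_{\mathcal H}^2\,N_j\sum_k\lambda_k|1-\hat g(2\pi h_jk)|^2\longrightarrow\kappa J,
\]
where $J=\int|1-\hat g|^2|\omega|^{-b}\dw$. The Riemann sums converge because the integrand is continuous and $O((1+|\omega|)^{-b})$. Hence
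\[
|f(0)|\le\sqrt{1-\kappa}\,\|g\|_2+\sqrt{\kappa J}\le\cC_0(g)^{1/2},
\]
and \eqref{eq:g} concludes the proof.

\subsection{Proof of Lemma \ref{lem:bridge}}

The profile $Z_t$ is independent of $\mu$ and of the past, so we may fix $Z_t=z$. Reveal the observations of the first $t-1$ rounds one at a time, and then reveal $\mu_1(z),\dots,\mu_K(z)$. Each step changes the posterior mean of a single $\mu_a(z)$. Given what precedes it, including the current profile and action, this change is a known multiple of a standard Gaussian innovation. Its conditional variance is the decrease of the posterior variance of $\mu_a(z)$.

Using an independent Brownian bridge, realize each innovation as the endpoint of a Brownian motion run for unit time. This interpolates the $K$ posterior means by continuous martingales, of which only one moves at a time. They are therefore orthogonal. The bracket of the $a$-th martingale equals $v_a-\sigma_{a,t}(z)^2$ at the start of round $t$, and $v_a$ at the end.

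Knight's theorem \cite[Chapter V, \S1]{RY} states that orthogonal continuous martingales started at $0$, each time-changed by its own bracket, are independent Brownian motions, stopped at the terminal brackets. We obtain independent Brownian motions $Y_a$ on $[0,v_a]$ with $Y_a(v_a-\sigma_{a,t}(z)^2)=m_{a,t}(z)$ and $Y_a(v_a)=\mu_a(z)$. It remains to put $W_a(s)=Y_a(v_a-s)-(1-s/v_a)Y_a(v_a)$.

\subsection{Proof of Proposition \ref{prop:boundary}}

Put $h=T^{-1/b}$, $\eps=h^\nu$ and $z=Z_t$. Constants may depend on $x$ and $M$. The $\varsigma_a$ lie between $c\eps$ and $C\eps$, and the normalizing constant of $\Q$ is
\begin{equation}\label{eq:norm}
\E\big[\varsigma\,\I\{0<F(z)\le M\varsigma\}\big]\sim M\varphi_{AB}\,\E[\varsigma^2].
\end{equation}
The density of $\Q$ is a function of $(z,F(z))$, and is at most $C\eps^{-1}\I\{|F(z)|\le C\eps\}$.

(i). Let $G_a=W_a(\varsigma_a^2)/\varsigma_a$. Under $\Q$, given $(z,\mu(z))$, these are independent centred Gaussian variables with variances $1-\varsigma_a^2/v_a\to1$. The law of $F(z)/\varsigma$ tends to the uniform law. The conditional law of $\mu(z)$ given $F(z)$ tends to its conditional law given $F(z)=0$, under which no third action ties with $A$ and $B$. This proves (i).

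(ii). It suffices to prove the assertion on $\sigma_{a,t}$. The other then follows from Lemma~\ref{lem:bridge}, because the rescaled bridges $s\mapsto W_a(s\varsigma_a^2)/\varsigma_a$ are tight in $C[0,2]$ and $\mu_a(z)$ is tight.

We apply Lemma~\ref{lem:local} to arm $a$ with $n=tp(z)$. The bandwidth is then of order $h$, the number $N$ is of order $h^{-2\nu}$, and $V/N=\varsigma_a^2$. Under $\Q$ the earlier profiles are still i.i.d.\ and independent of $(\mu,z)$. By the law of large numbers, the rescaled empirical measure of \emph{all} earlier profiles tends vaguely, in probability, to Lebesgue measure. This settles the case of full feedback.

Consider now selective labels. Let $H_L\subset H$ be the event on which, in addition, $\|\mu\|\le L$, $|\nabla F(z)|\ge1/L$, and every third action is suboptimal at $z$ by at least $1/L$. By Gaussian regression on $F(z)$, the norm $\|\mu\|$ is tight under $\Q$, and $\nabla F(z)$ keeps its nondegenerate law. Together with the absence of third ties, this gives $\lim_{L\to\infty}\limsup_T\Q(H\setminus H_L)=0$.

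Fix $L$, $R$ and $\eta>0$, and let $e=\nabla F(z)/|\nabla F(z)|$. Consider the points $y\in B(z,Rh)$ with $|(y-z)\cdot e|\ge\eta h$, and recall that $\eps=o(h)$. On $H_L$, for large $T$, the optimal action at such a point is $A$ if $(y-z)\cdot e>0$ and $B$ otherwise. Any other choice there loses at least $ch$.

Let $\mathcal M$ be the set of rounds $i<t$ at which the strategy lost at least $ch$. Under the original probability, $\E|\mathcal M|\le R_T/(ch)$. Moreover, if $\|\mu\|\le L$, then for any point $y$ the set
\[
\{z'\in B(y,Rh):\ |F(z')|\le C\eps,\ |\nabla F(z')|\ge1/L\}
\]
has volume at most $Ch^{d-1}\eps$. Indeed, if this set is not empty, some directional derivative of $F$ exceeds $1/(2L)$ on the whole ball. Under the original probability, $z$ is independent of $\mu$ and of the past. Therefore
\[
\E_\Q\big[\I_{H_L}\#\{i\in\mathcal M:Z_i\in B(z,Rh)\}\big]\le\frac C\eps\,h^{d-1}\eps\,\frac{R_T}h=O(h^{-2}).
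\]
Since $\nu>1$, this is $o(N)$.

Let $\eta\downarrow0$ and $R,L\uparrow\infty$. On $H$, the rescaled design of an arm $a\in A\setminus B$ approaches, vaguely and in $\Q$-probability, Lebesgue measure on $\{y\cdot e>0\}$. For $a\in B\setminus A$ the same holds with the opposite half-space. Since the unit sphere is compact, Lemma~\ref{lem:local} and a subsequence argument give $\sigma_{a,t}(z)/\varsigma_a\to1$ on $H$ in probability.

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:others}}

Set
\[
\Gamma(V)=\frac V{2\beta}\Big(\int p^\beta\Big)\sum_a\rho_a\alpha_a^\beta .
\]
By \eqref{eq:Gamma} and \eqref{eq:V}, $\Gamma(V_{\rm full})=\Gamma$ and $\Gamma(V_{\rm half})=\Gamma/\beta=(1+2\nu/d)\Gamma$.

In this subsection all functions are evaluated at $Z_t$. Let $\hat F$ be the posterior mean of $F$, and $\Phi$ the standard Gaussian distribution function. Under the assumptions of Proposition~\ref{prop:boundary}, that proposition and \eqref{eq:norm} give
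\begin{equation}\label{eq:window}
\E\big[F\,\I\{0<F\le M\varsigma,\ \hat F<0\}\,\I_H\big]=\E[\varsigma^2]\Big(\varphi_{AB}\,q_{AB}\int_0^My\,\Phi(-y)\,dy+o(1)\Big).
\end{equation}
The same holds with $\hat F\le0$ in place of $\hat F<0$. The integral tends to $1/4$ as $M\to\infty$. By \eqref{eq:rho}, summing over ordered pairs gives
\begin{equation}\label{eq:sum}
\frac14\sum_{A\ne B}\varphi_{AB}\,q_{AB}\sum_{a\in A\triangle B}\E[\varsigma_a^2]=\frac12\sum_a\rho_a\E[\varsigma_a^2]=\beta\,\Gamma(V)\,t^{\beta-1}.
\end{equation}

\noindent{\bf Lower bounds in Theorem~\ref{thm:lower}.} Take any sequence of strategies. We may restrict attention to a sequence of horizons along which $T^{-\beta}R_T$ tends to its lower limit, and assume that this limit is finite. Proposition~\ref{prop:boundary} then applies.

Given the data, the greedy action minimizes the expected regret of round $t$. On the event in \eqref{eq:window}, $A$ is the best action, $B$ is the second best, and $\hat A_t\ne A$. So the greedy action loses at least $F$ there. These events are disjoint for distinct ordered pairs. By \eqref{eq:window} and \eqref{eq:sum}, the expected regret $r_t$ of round $t$ satisfies
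\[
\liminf_TT^{1-\beta}r_{\lceil xT\rceil}\ge\beta\,\Gamma(V)\,x^{\beta-1}.
\]
Since $T^{-\beta}R_T=\int_0^1T^{1-\beta}r_{\lceil xT\rceil}dx$, Fatou's lemma gives $\liminf T^{-\beta}R_T\ge\Gamma(V)$.

\medskip\noindent{\bf Theorem~\ref{thm:others}.} We may again assume that $R_T=O(T^\beta)$ along a sequence realizing the lower limit.

For \textsc{TS-4P}, replace $\hat F$ in \eqref{eq:window} by the sampled value $\tilde F$ of $F$. By Proposition~\ref{prop:boundary}, on $H$ the variable $(\tilde F-F)/\varsigma$ has the limit law $\mathcal N(0,2)$, independently of $F/\varsigma$. The constant $1/4$ becomes $\int_0^\infty y\Phi(-y/\sqrt2)dy=1/2$, and the rest of the argument is unchanged.

For \textsc{Bayes-UCB-4P}, take $A=\emptyset$ and $B=\{1\}$, for which $q_{AB}>0$. The index is $m_{1,t}+c_t\sigma_{1,t}$ with $c_t\to\infty$. By Proposition~\ref{prop:boundary}, the $\Q$-probability that $H$ holds and arm $1$ is not played tends to $0$. The integral in \eqref{eq:window} is thus replaced by $M^2/2$, and Fatou's lemma gives $\liminf T^{-\beta}R_T\ge cM^2$ for every $M$.

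\medskip\noindent{\bf Upper bound in Theorem~\ref{thm:lower}(i).} We use a lemma that will serve again for Theorem~\ref{thm:upper}. Let $A_t^*$ be the optimal action at $Z_t$, and fix a constant $C_1$. Let $\cG_t$ be the event that $\sigma_{a,t}(Z_t)\le C_1\eps_t$ for all $a\in\hat A_t\triangle A_t^*$, and put
\[
\hat R_T=\sum_{t=1}^T\E\big[(F_{A_t^*}-F_{\hat A_t})\,\I_{\cG_t}\big].
\]

\begin{lemma}\label{lem:greedy}
Every strategy satisfies $\hat R_T=O(T^\beta)$. Under the assumptions of Proposition~\ref{prop:boundary}, $\limsup T^{-\beta}\hat R_T\le\Gamma(V)$.
\end{lemma}

\begin{proof}
Fix $A\ne B$ and let $\cG=\cG_t\cap\{A_t^*=A,\hat A_t=B\}$. On $\cG$ we have $\hat F\le0\le F$. For large $t$, Lemma~\ref{lem:bridge} therefore gives
\[
0\le F\le\Xi_0+C\eps_t^2|\mu(Z_t)|,\qquad\Xi_0=\sum_a\sup_{s\le C_1^2\eps_t^2}|W_a(s)| .
\]
Let $\mu^\perp$ be the residual of the regression of $\mu(Z_t)$ on $F$. Then $|\mu(Z_t)|\le C(1+|F|+|\mu^\perp|)$. So on $\cG$, for large $t$,
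\[
0\le F\le\Xi:=2\Xi_0+C\eps_t^2(1+|\mu^\perp|).
\]
The variable $\Xi$ is independent of $F$ and satisfies $\E\,\Xi^3\le C\eps_t^3$. Since $F$ has a bounded density, for all $M\ge0$,
\begin{equation}\label{eq:tail}
\E\big[F\,\I_\cG\,\I\{F>M\varsigma\}\big]\le C\,\E\big[\Xi^2\,\I\{\Xi>cM\eps_t\}\big]\le\frac{C\eps_t^2}{1+M}.
\end{equation}
Taking $M=0$ proves the first claim.

Under $\Q$, the probability that $A$ is the best action while $B$ is not the second best tends to $0$. So the contribution of $\{F\le M\varsigma\}$ is bounded by the right-hand side of \eqref{eq:window}. Combining this with \eqref{eq:tail} and \eqref{eq:sum}, and letting $M\to\infty$, we find that $T^{1-\beta}$ times the term of index $\lceil xT\rceil$ in $\hat R_T$ has upper limit at most $\beta\Gamma(V)x^{\beta-1}$. By \eqref{eq:tail} it is also bounded by the integrable function $Cx^{\beta-1}$. Integrating over $x$ proves the second claim.
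\end{proof}

With full feedback, play $\hat A_t$ at every round. Apply Lemma~\ref{lem:poly}(ii) with $r=t^{-1/b}$, using Chernoff's bound on a grid of mesh $cr$ to count the points. For a suitable $C_1$, this gives $\max_a\sup_z\sigma_{a,t}(z)\le C_1\eps_t$ with probability $1-O(t^{-7})$. By the Cauchy--Schwarz inequality, $R_T\le\hat R_T+O(1)$. Lemma~\ref{lem:greedy} completes the proof of Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem \ref{thm:upper}}

We show that the exploratory rounds, and the other rounds at which $\cG_t$ fails, contribute $O(T^{\beta-c})$ to the regret, for a suitable $C_1$. Then $R_T\le\hat R_T+O(T^{\beta-c})$. The first part of Lemma~\ref{lem:greedy} gives $R_T=O(T^\beta)$, so its second part applies with $V=V_{\rm half}$ and proves the theorem.

It is enough to obtain the bound $O(n^{\beta-c})$ for the rounds $n\le t<2n$, where $n$ is a large power of $2$. We write $\lesssim$ for an inequality that holds up to a constant times a power of $\log n$. Put
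\[
h=n^{-1/b},\qquad\eps=h^\nu,\qquad\ell=\ell_{2n},\qquad w_s=4K\ell^2s,\qquad\delta=n^{-\eta^2}.
\]
Here $\eta>0$ is fixed so that
\begin{equation}\label{eq:eta}
\eta<1/(2b),\qquad\eta<\gamma(1-\eta),\qquad\eta\nu<\nu-1 .
\end{equation}
The \emph{levels} are the numbers $s=2^{j-1}\ell_n\eps$, $j\ge0$, that do not exceed $\max_a\sqrt{v_a}$. There are $O(\log n)$ levels, and the smallest ratio $s/\eps$ tends to infinity.

Partition the torus into $O(n^\beta)$ cubic cells of side between $h/2$ and $h$. For a cell $Q$ with centre $z_Q$, let $\phi(z)$ be the vector of the monomials of degree at most $q$ in $(z-z_Q)/h$, multiplied by $\I\{z\in Q\}$. For an arm $a$ and $y\in\R$, define
\[
\Sigma(y)=(\log n)^2I+n\int\phi\phi^\top\,\I\{\Delta_a>y\}\,p .
\]

\medskip\noindent{\bf Step 1: a good event.} Let $\Omega$ be the event on which the following statements hold for all arms $a$, cells $Q$ and levels $s$.
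\begin{enumerate}
\item[(a)] $\mu(Z_i)\in\mathcal B_i$ for all $n/2\le i<2n$, and $\|\mu\|\le\log n$.
\item[(b)] Every ball of radius $r\in[r_0h,1/4]$ contains at least $cnr^d$ profiles $Z_i$ with $n/2\le i<n$ and $U_i=a$. The cell $Q$ contains at most $Cnh^d$ profiles $Z_i$ with $i<2n$.
\item[(c)] $\displaystyle(\log n)^2I+\sum_{n/2\le i<n}\phi\phi^\top(Z_i)\,\I\{U_i=a,\ \Delta_a(Z_i)>w_s\}\succeq\frac1{4K}\Sigma(w_s)$.
\end{enumerate}
We have $\mathbb P(\Omega^c)=O(n^{-7})$. For (a) this follows from Gaussian tail bounds, and for (b) from Chernoff's bound on a grid of mesh $ch$. For (c) we use the matrix Chernoff inequality \cite{Tropp}: if independent positive semidefinite matrices have norm at most $R$ and their sum has expectation $\succeq c'I$, then the sum is $\succeq c'I/2$ except with probability $\dim\cdot\,e^{-c'/(8R)}$. We apply it given $\mu$, after multiplying on both sides by $\Sigma(w_s)^{-1/2}$ and splitting the deterministic term into $\lceil(\log n)^2\rceil$ equal pieces. This gives $c'=1/(2K)$ and $R=C(\log n)^{-2}$. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes $O(1)$ to the regret of the block.

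\medskip\noindent{\bf Step 2: properties of the algorithm.} The action played is always plausible. If $\mu(Z_i)\in\mathcal B_i$, the optimal action is plausible too. Two plausible actions differ only in undecided arms. Hence, when $\mu(Z_i)\in\mathcal B_i$,
\begin{equation}\label{eq:plausible}
\begin{split}
&\text{every plausible action loses at most }2K\ell_iS_i,\\
&\text{and }|\Delta_a(Z_i)|\le2K\ell_iS_i\text{ for every undecided arm }a .
\end{split}
\end{equation}
On $\Omega$ we also have, for $n/2\le i<2n$,
\begin{equation}\label{eq:observed}
U_i=a\ \text{ and }\ \Delta_a(Z_i)>w_\eps\quad\Longrightarrow\quad a\in A_i .
\end{equation}
In an exploratory round, this holds because the optimal action is plausible and contains $a$. In any other round, the loss is at most $2K\ell_i^2\eps_i\le w_\eps$, whereas an action without $a$ would lose more.

\medskip\noindent{\bf Step 3: regular cells.} Let $A^+$ be the best action at $z_Q$ among those containing $a$, and $A^-$ the best among those not containing $a$. Call $Q$ \emph{$a$-regular} if each of them beats the other actions of its own class by at least $\delta$ at $z_Q$, and if $|\nabla(F_{A^+}-F_{A^-})(z_Q)|\ge\delta$. The differences $F_A-F_B$ and their gradients at $z_Q$ have bounded densities, so $Q$ is $a$-irregular with probability at most $C\delta$.

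Let $Y\sim\mathcal N(0,\lambda_{a,0})$ be the constant Fourier coefficient of $\mu_a$. It is independent of the $\sigma$-field $\mathcal F_a$ generated by $\mu_a-Y$ and the other fields. We shall use the fact that
\begin{equation}\label{eq:shift}
\text{the function }\Delta_a-Y\text{ and the $a$-regularity of each cell are }\mathcal F_a\text{-measurable}.
\end{equation}

We claim that there is a constant $C_0$ such that, on $\Omega$, for $t\ge n$ and any real $s\in[\eps,n^{-\eta}]$,
\begin{equation}\label{eq:regular}
z\text{ in an $a$-regular cell and }\Delta_a(z)\ge-w_s\quad\Longrightarrow\quad\sigma_{a,t}(z)\le C_0\eps+s/2 .
\end{equation}
Let $r=\max(h,8w_s/\delta)\lesssim n^{-\eta+\eta^2}$. By \eqref{eq:eta}, $r^\gamma\log n=o(\delta)$. So on $B(z,2r)$ we have $\Delta_a=F_{A^+}-F_{A^-}$, and the gradient of this function is within $\delta/8$ of its value at $z_Q$. Let $e$ be the direction of the gradient at $z_Q$. On $B(z+re,r/4)$ we then have
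\[
\Delta_a\ge-w_s+\delta r/2>w_s\ge w_\eps .
\]
By \eqref{eq:observed}, (b) and Lemma~\ref{lem:poly}(ii),
\[
\sigma_{a,t}(z)\le C\big(r^\nu+(nr^d)^{-1/2}\big)\le C_0\eps+C(8w_s/\delta)^\nu .
\]
The last term is $\lesssim s\,n^{-\eta(\nu-1)+\eta^2\nu}$, which is $o(s)$ by \eqref{eq:eta}. This proves \eqref{eq:regular}.

\medskip\noindent{\bf Step 4: non-exploratory rounds.} In such a round the algorithm plays $\hat A_t$. On $\Omega$, by \eqref{eq:plausible}, the loss is at most $w_\eps$, and $|\Delta_a(Z_t)|\le w_\eps$ for all $a\in\hat A_t\triangle A_t^*$. If the cell of $Z_t$ is $a$-regular for all these arms, then \eqref{eq:regular} with $s=\eps$ shows that $\cG_t$ holds with $C_1=2C_0+1$.

By \eqref{eq:shift}, the probability that the cell of $Z_t$ is $a$-irregular and $|\Delta_a(Z_t)|\le w_\eps$ is at most $C\delta w_\eps$. So the non-exploratory rounds at which $\cG_t$ fails cost at most $Cn\delta w_\eps^2\lesssim\delta n^\beta$.

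\medskip\noindent{\bf Step 5: exploratory rounds.} In such a round let $a_t$ be the first undecided arm that attains $S_t$. If $\mu(Z_t)\in\mathcal B_t$, the loss is at most $2K\ell S_t$. The variable $U_t$ is independent of $\mu$, of $Z_t$ and of the past. So we may insert the factor $K\,\I\{U_t=a_t\}$ in the expectation of this bound, and only then restrict to $\Omega$. When $U_t=a_t$, arm $a_t$ is observed. By \eqref{eq:plausible}, the exploratory rounds therefore cost
\begin{equation}\label{eq:levels}
\lesssim1+\sum_a\sum_{\text{levels }s}s\,\E\big[|\cE_{a,s}|\,\I_\Omega\big],
\end{equation}
where
\[
\cE_{a,s}=\{n\le t<2n:\ a\in A_t,\ \sigma_{a,t}(Z_t)>s,\ |\Delta_a(Z_t)|\le w_s\}.
\]

\emph{Levels $s>n^{-\eta}$.} Admissible functions are $C$-Lipschitz. By \eqref{eq:var}, once a cube of side $cs$ contains $4/s^2$ observed points, the posterior standard deviation is at most $s$ on that cube. So $|\cE_{a,s}|\le Cs^{-d-2}$. These levels contribute $\lesssim n^{\eta(d+1)}$, and $\eta(d+1)<\beta$ by \eqref{eq:eta}.

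\emph{Levels $s\le n^{-\eta}$.} Since $C_0\eps\le s/2$, \eqref{eq:regular} shows that on $\Omega$ no round of $\cE_{a,s}$ has its profile in an $a$-regular cell. Fix a cell $Q$, write $w=w_s$, and let $\cE$ be the set of rounds of $\cE_{a,s}$ with $Z_t\in Q$. For $t\in\cE$ put
\[
\Sigma_t=\Sigma(w)+\sum_{i\in\cE,\ i<t}\phi\phi^\top(Z_i).
\]
We work on $\Omega$. Let $u$ be admissible for arm $a$ at round $t$. Lemma~\ref{lem:poly}(i) gives a vector $\vartheta$ with $|\vartheta|\le C$ and $|u-\vartheta^\top\phi|\le C\eps$ on $Q$. Arm $a$ was observed at all the profiles counted in (c), by \eqref{eq:observed}, and at those of $\cE$. Using (c) and then (b),
\[
\vartheta^\top\Sigma_t\vartheta\le C(\log n)^2+C\sum_{i<t:\ a\in A_i,\ Z_i\in Q}\big(u(Z_i)^2+\eps^2\big)\le C(\log n)^2,
\]
because $nh^d\eps^2=1$. By \eqref{eq:var} and the Cauchy--Schwarz inequality,
\[
s^2<\sigma_{a,t}(Z_t)^2\le C(\log n)^2\,\phi(Z_t)^\top\Sigma_t^{-1}\phi(Z_t)+C\eps^2 .
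\]
Since $s/\eps\to\infty$, we get $s^2\lesssim\phi(Z_t)^\top\Sigma_t^{-1}\phi(Z_t)\le1$. As in the usual potential argument \cite{APS}, adding $\phi\phi^\top(Z_t)$ to $\Sigma_t$ multiplies its determinant by $1+\phi(Z_t)^\top\Sigma_t^{-1}\phi(Z_t)$. Hence
\[
s^2|\cE|\,\I_\Omega\lesssim\log\det\Big(\Sigma(w)+\sum_{n\le t<2n}\phi\phi^\top(Z_t)\,\I\{|\Delta_a(Z_t)|\le w\}\Big)-\log\det\Sigma(w).
\]

The right-hand side no longer involves the strategy. By concavity of $\log\det$, its conditional expectation given $\mu$ is at most $\Lambda(-2w)-\Lambda(w)$, where $\Lambda=\log\det\Sigma$. By \eqref{eq:shift}, $\Lambda(y)=\Lambda_0(y-Y)$ for an $\mathcal F_a$-measurable nonincreasing function $\Lambda_0$, whose total variation is at most $C\log n$. Since $Y$ has a bounded density,
\[
\E\big[\Lambda(-2w)-\Lambda(w)\,\big|\,\mathcal F_a\big]\le C\int_\R\big(\Lambda_0(y-3w)-\Lambda_0(y)\big)dy\le Cw\log n\lesssim s .
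\]
On $\Omega$ the set $\cE$ is empty unless $Q$ is $a$-irregular, an event of $\mathcal F_a$ with probability at most $C\delta$. Thus $s\,\E[|\cE|\,\I_\Omega]\lesssim\delta$. Summing over cells, arms and levels, we see that these levels contribute $\lesssim\delta n^\beta$ to \eqref{eq:levels}.

The total cost found in Steps 1, 4 and 5 is $\lesssim n^{\beta-\eta^2}+n^{\eta(d+1)}$. This is $O(n^{\beta-c})$ for some $c\in(0,\beta)$, which completes the proof.

\end{document}
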